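# On the Limits of Variance Inflation in Thompson Sampling for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process Thompson sampling (GP-TS) with an inflated posterior variance when the objective is drawn from the GP prior. Takeno and Iwazaki (2026) proved that the regret of plain GP-TS depends polynomially on the inverse failure probability $1/\delta$. They conjectured that inflation restores the bound $O(\sqrt{T\gamma_T\log(T/\delta)})$ of GP-UCB. We determine how far inflation can go, by showing: (i) a worst-case regret lower bound of order
$$\sqrt{T\gamma_T\log|\mathcal X|\left(1+\frac{\log(1/\delta)}{\log(\gamma_T\log|\mathcal X|)}\right)}$$
for every inflation rule, even one that chooses the scale after seeing the sample, (ii) a fixed kernel on $[0,1]^3$ for which the conjecture is false, (iii) an upper bound that matches (i) up to a constant and gives the conjectured rate for squared exponential and Matérn kernels, and (iv) high-probability polylogarithmic lenient regret bounds. The optimal inflation is smaller than the one that existing analyses require.

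## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by choosing queries from a Gaussian process (GP) model. We consider the Bayesian setting, in which the objective is a draw from the model's prior.

Two standard algorithms are GP-UCB (Srinivas et al., 2010) and GP-TS (Russo and Van Roy, 2014). Their expected regret bounds are similar, but their tails differ. On a finite domain $\mathcal X$, GP-UCB has regret $O(\sqrt{T\gamma_T\log(|\mathcal X|T/\delta)})$ with probability $1-\delta$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. For GP-TS, Takeno and Iwazaki (2026) proved the bound $O(\sqrt{T\gamma_T\log T/\delta})$. They also gave a two-armed instance on which some power of $1/\delta$ is unavoidable.

A natural repair is variance inflation, which multiplies the random part of the posterior sample by a scale $v>1$. In their Section 4, Takeno and Iwazaki conjecture that this yields $O(\sqrt{T\gamma_T\log(T/\delta)})$ by nearly the same proof as in the frequentist setting. They also ask about the lenient regret and the $\tilde O(\sqrt T)$ bound for the inflated algorithm.

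This paper resolves both points. Inflation has a basic limitation: it magnifies the sample at all inputs by the same factor. If many uncertain inputs are present, the largest of their sampled values hides an underestimated optimum at every scale. As a result, $\log|\mathcal X|$ and $\log(1/\delta)$ are multiplied in the regret, whereas GP-UCB adds them.

Our contributions are as follows.

1. Theorem 3.1 proves the lower bound in the abstract for arbitrary adaptive and randomized inflation. It also covers rules that choose among many posterior samples.
2. Theorem 3.3 refutes the conjecture with one fixed kernel that satisfies the standard regularity assumptions. Theorem 3.4 shows a polynomial gap to GP-UCB for the linear kernel.
3. Theorem 3.5 shows that a fixed scale attains the lower bound up to a constant. The same theorem gives the conjectured rate for squared exponential (SE) and Matérn kernels.
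4. Theorem 3.7 gives polylogarithmic lenient regret and $\tilde O(\sqrt T)$ cumulative regret, both with polylogarithmic dependence on $1/\delta$.

### 1.1 Related Work

Inflation comes from frequentist analyses of linear and kernelized bandits (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017; Chowdhury and Gopalan, 2017; Roy et al., 2026). There, the scale is set to a confidence width, so that samples are optimistic with constant probability. Hamidi and Bayati (2020) showed that uninflated sampling can fail under a mismatched prior or noise model, and proposed an adaptive scale. Abeille et al. (2025) showed that inflation is unnecessary on smooth, strongly convex action sets.

The cost of a given scale in linear bandits has been studied by Jaiswal et al. (2026) in the frequentist setting and by Singhvi et al. (2026) in the Bayesian setting. Our main lower bound concerns regret quantiles under a correct prior and holds for all ways of choosing the scale. The crowding of the best arm by many other samples also drives the lower bound of Agrawal and Goyal (2017). Changes of measure for regret tails appear in Fan and Glynn (2021).

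Our upper bound uses the observation of Abeille and Lazaric (2017) that the selected action is a gradient of the sampled maximum. We combine it with the rotation argument of Maurey and Pisier (Pisier, 1986). Lemma C.2 is in the spirit of the dilation inequality of Landau and Shepp (1970). The posterior width in Definition 2.3 is adapted from Zheng (2026).

Lenient regret is due to Merlis and Mannor (2021), and Cai et al. (2021) bounded it for GP-UCB. The localization behind $\tilde O(\sqrt T)$ bounds is due to Iwazaki (2025).

## 2 Preliminaries

### 2.1 Problem Setup

In round $t\in[T]$, the algorithm chooses $\boldsymbol x_t\in\mathcal X$ and observes $y_t=f(\boldsymbol x_t)+\epsilon_t$. Let $\boldsymbol x^*$ maximize $f$, and put $f^*=f(\boldsymbol x^*)$ and $r_t=f^*-f(\boldsymbol x_t)$. The cumulative regret is $R_T=\sum_{t\le T}r_t$. For $\Delta>0$, let $\mathcal T=\{t\le T:r_t\ge\Delta\}$. The lenient regret is $LR_T=\sum_{t\in\mathcal T}r_t$.

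Throughout, $T\ge3$ and $L=\log(1/\delta)\ge1$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 2.2 Gaussian Process Regression

**Assumption 2.1.** The domain $\mathcal X\subset\mathbb R^d$ is compact, and $f\sim\mathcal{GP}(0,k)$ has continuous paths with $k(\boldsymbol x,\boldsymbol x)\le1$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and are independent of $f$.

This assumption is always in force. We denote the posterior mean, covariance and standard deviation after $t$ observations by $\mu_t$, $k_t$ and $\sigma_t$. Unless stated otherwise, $C$ is a constant that depends only on $\sigma$ and may change between lines.

**Assumption 2.2.** We have $\mathcal X=[0,r]^d$, and there are $a_0,b_0>0$ such that $\Pr(\sup_{\boldsymbol x}|\partial_jf(\boldsymbol x)|>u)\le a_0e^{-(u/b_0)^2}$ for all $j\in[d]$ and $u>0$.

This is the usual condition for continuous domains. It holds for SE kernels and for Matérn kernels with $\nu>2$ (Srinivas et al., 2010).

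### 2.3 Maximum Information Gain and Posterior Width

For $A\subset\mathcal X$, let $\gamma_n(A)=\sup\frac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol K)$, where $\boldsymbol K$ ranges over kernel matrices of $n$ points of $A$. Put $\gamma_n=\gamma_n(\mathcal X)$. For every $S\subset[T]$ and every $A\supset\{\boldsymbol x_t\}_{t\in S}$,
$$\sum_{t\in S}\sigma_{t-1}^2(\boldsymbol x_t)\le C\gamma_{|S|}(A).\tag{1}$$
This follows from Lemmas 5.3 and 5.4 of Srinivas et al. (2010), since discarding observations increases posterior variances. The standard bounds are $\gamma_T=O(\log^{d+1}T)$ for SE kernels and $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ for Matérn kernels (see Iwazaki, 2025).

**Definition 2.3.** A number $\beta\ge1$ is a *width bound* if, for every design of $n<T$ points and $Z\sim\mathcal{GP}(0,k_n)$,
$$\mathbb E\sup_{\boldsymbol x\in\mathcal X}\frac{|Z(\boldsymbol x)|}{\sigma_n(\boldsymbol x)+1/T}\le\sqrt\beta.$$

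By Lemma E.3, we may take $\beta=2\log(2|\mathcal X|)$ on finite domains and $\beta=O(\log T)$ under Assumption 2.2.

Let $\Gamma\ge\max\{1,\gamma_T\}$. The usual argument shows that GP-UCB with coefficient $\sqrt\beta+\sqrt{2\log(T/\delta)}$ satisfies, with probability $1-\delta$,
$$R_T\le C\sqrt{T\Gamma(\beta+\log(T/\delta))}.\tag{2}$$

### 2.4 Thompson Sampling with Variance Inflation

**Definition 2.4.** An *inflation rule with $m$ draws* acts as follows in round $t$.

1. It draws fresh independent paths $Z_{t,1},\dots,Z_{t,m}\sim\mathcal{GP}(0,k_{t-1})$.
2. It chooses one of them, $Z_t$, and a scale $v_t>0$.
3. It evaluates a maximizer $\boldsymbol x_t$ of $g_t=\mu_{t-1}+v_tZ_t$.

All choices, including tie-breaking, may depend on $k$, $T$, $\delta$, the history, the current draws and private randomness.

This class contains deterministic schedules, data-driven scales, heavy-tailed scale mixtures and best-of-$m$ sampling. We write GP-TS($v$) for the rule with $m=1$, $v_t\equiv v$ and a fixed measurable tie-breaking rule. Plain GP-TS is GP-TS($1$).

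## 3 Regret Analysis

In Sections 3.1 and 3.2, $\sigma=1$, and $c,T_0,d_0$ are positive absolute constants.

### 3.1 Regret Lower Bound

**Theorem 3.1.** Let $T\ge T_0$, $K\ge T^4$, $\log T\le\Gamma\le T/\log K$ and $1\le m\le K$. There is a kernel on $K+1$ points with $\gamma_T\le2\Gamma$ such that every inflation rule with $m$ draws satisfies, for all $\delta\le1/4$,
$$\Pr\left(R_T\ge c\sqrt{T\Gamma\log K\left(1+\frac{\log(1/\delta)}{\log(m\Gamma\log K)}\right)}\right)>\delta.$$

For $m=1$, this exceeds (2) by a factor of order at least $\sqrt{\min\{\log K,L\}/\log(\Gamma\log K)}$. The gap can be polynomial. If $\Gamma$, $\log K$ and $L$ are all of order $T^{1/3}$, then GP-UCB has regret $O(T^{5/6})$, while every inflation rule with one draw has regret $\Omega(T/\sqrt{\log T})$. For $L\ge\log K$, extra draws can close the gap only if $m\Gamma\log K\ge K^{\Omega(1)}$.

**Proof sketch.** There are $K$ independent decoys of variance $\Gamma/T$ and one further arm $\boldsymbol x^\circ$. In every round, some untouched decoy has a sampled value of at least $\sqrt{\Gamma\log K/T}$. If $\mu_{t-1}(\boldsymbol x^\circ)\le0$, then $\boldsymbol x^\circ$ can be chosen only if its centered sample beats this decoy. This condition does not involve $v_t$.

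Hence the algorithm abandons $\boldsymbol x^\circ$ after about $n=T\log(m\Gamma\log K)/(\Gamma\log K)$ evaluations, unless they look favorable. With probability more than $\delta$, these evaluations conceal a value of order $\sqrt{L/n}$. See Appendix A.

The next result explains why the frequentist proof does not give the conjectured bound uniformly over kernels, even when $\gamma_T$ is large.

**Proposition 3.2.** Let $T,K,\Gamma$ be as in Theorem 3.1, and let $32\le v\le\sqrt{T/(\Gamma\log K)}$. There is a kernel on $K+1$ points with $\gamma_T\le2\Gamma$ on which GP-TS($v$) has $R_T\ge v\sqrt{T\Gamma\log K}/32$ with probability at least $1/8$.

The Bayesian counterpart of the frequentist scale is $v^2\asymp\log(KT/\delta)$. It therefore loses a factor $\sqrt{\log K}$ relative to (2).

### 3.2 Lower Bounds for Fixed Kernels

The kernel in Theorem 3.1 depends on $T$, whereas the constant in the conjecture may depend on the kernel. The following theorem closes this loophole.

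**Theorem 3.3.** There are a kernel on $[0,1]^3$ that satisfies Assumptions 2.1 and 2.2 and horizons $T_1<T_2<\cdots$ with the following property. For each $T=T_j$, every inflation rule with one draw satisfies
$$\Pr\left(R_T\ge c\sqrt{T\gamma_T}\,\frac{\log T}{\sqrt{\log\log T}}\right)>\frac1T.$$

At $\delta=1/T$, the conjectured bound is $O(\sqrt{T\gamma_T\log T})$. Thus the conjecture is false, however the inflation is tuned.

The same obstruction occurs for the linear kernel, at every large horizon.

**Theorem 3.4.** Let $d\ge d_0$, $T\ge d^2$ and $L\ge4d\log T$. Let $k(\boldsymbol x,\boldsymbol x')=\boldsymbol x^\top\boldsymbol x'$ on
$$\mathcal X=\{(\boldsymbol u,0):\boldsymbol u\in\mathbb R^d,\ \|\boldsymbol u\|_2\le1\}\cup\{\boldsymbol e_{d+1}\}.$$
Every inflation rule with one draw satisfies $\Pr(R_T\ge c\,d\sqrt{TL/\log d})>\delta$.

On this domain, (2) is $O(\sqrt{dTL\log T})$, so the gap is of order $\sqrt{d/(\log d\log T)}$.

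**Proof sketch.** For Theorem 3.3, we place instances like that of Theorem 3.1 on disjoint smooth bumps, at rapidly increasing horizons. For Theorem 3.4, the ball plays the role of the decoys. See Appendix B.

### 3.3 Matching Regret Upper Bound

**Theorem 3.5.** Let $\Gamma\ge\max\{1,\gamma_T\}$, let $\beta$ be a width bound, and put $\Lambda=\min\{\Gamma,\log T\}$. Let $\lambda\ge2$, $L\le T^{1/3}$ and $v\ge4+2\sqrt{L/\log\lambda}$. Then GP-TS($v$) satisfies, with probability at least $1-\delta$,
$$R_T\le Cv\sqrt T\left(\sqrt{\Gamma\beta}+\lambda\sqrt\Lambda\right).$$

The parameter $\lambda$ is, up to a constant, the inverse probability of optimism that the analysis tolerates. It multiplies only $\sqrt\Lambda\le\sqrt{\log T}$, so it can be taken large at no cost.

**Corollary 3.6.** Let $L\le T^{1/3}$.

(a) If $\beta\ge\log T$ and $v=4+4\sqrt{L/\log(2\Gamma\beta)}$, then with probability at least $1-\delta$,
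$$R_T\le C\sqrt{T\Gamma\beta\left(1+\frac{\log(1/\delta)}{\log(2\Gamma\beta)}\right)}.$$

(b) Suppose that Assumption 2.2 holds and $\Gamma\ge T^\eta$ for a fixed $\eta>0$. Then the bound in (a), with $\beta\asymp\log T$, is $O(\sqrt{T\Gamma\log(T/\delta)})$. This covers Matérn kernels with $\nu>2$.

(c) For the SE kernel on $[0,1]^d$ and $\Gamma\asymp\log^{d+1}T$, a scale with $v^2\asymp1+L/\log\log T$ gives $R_T=O(\sqrt{T\Gamma(\log\log T+L)})$ with probability at least $1-\delta$.

*Proof.* For (a), take $\lambda=2(\Gamma\beta)^{1/4}$ and use $\Lambda\le\sqrt{\Gamma\beta}$. Part (b) follows because $\log(2\Gamma\beta)\ge\eta\log T$. For (c), take $\lambda=2\sqrt{\log T}$ and $\beta=O(\log\log T)$ from Lemma E.3. ∎

Part (a) and Theorem 3.1 agree up to a constant for $m=1$ and $e^{-T^{1/3}}\le\delta\le1/4$. They therefore identify the best worst-case regret quantile of inflation rules, and a fixed scale attains it.

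**Proof sketch.** The main term to control is the pessimism $(f^*-\max g_t)_+$. We resample only the component of $Z_t$ that is correlated with $Z_t(\boldsymbol x^*)$. This shows that a pessimistic round is, on average, informative about the single number $f(\boldsymbol x^*)$. The total information about one number is $O(\log T)$.

We also need a confidence bound at the random point $\boldsymbol x^*$, and a union bound would cost $\beta$. Gaussian isoperimetry removes this cost whenever $f^*$ exceeds the median of $\max g_t$. The remaining rounds are optimistic with probability at least $1/2$. See Appendix C.

### 3.4 Lenient Regret Upper Bounds

Put $B=\sqrt\beta+\sqrt{2\log(12T/\delta)}$, where $\beta$ is a width bound.

**Theorem 3.7.** With probability at least $1-\delta$, GP-TS($B$) satisfies, simultaneously for all $S\subset[T]$ and all $A\supset\{\boldsymbol x_t\}_{t\in S}$,
$$\sum_{t\in S}r_t^2\le CB^4\bigl(L+\gamma_{|S|}(A)\bigr).$$

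**Corollary 3.8.** Let $\mathcal X=[0,r]^d$, let $k$ be SE or Matérn with $\nu>2$, and take $\beta=O(\log T)$. Let $P$ denote a polynomial in $\log(T/\delta)$ that may depend on $k,d,r,\sigma$.

(a) With probability at least $1-\delta$, GP-TS($B$) satisfies the following for all $\Delta\in(0,1]$. We have $|\mathcal T|\le P\Delta^{-2}$ and $LR_T\le P\Delta^{-1}$ for SE kernels. We have $|\mathcal T|\le P\Delta^{-2-d/\nu}$ and $LR_T\le P\Delta^{-1-d/\nu}$ for Matérn kernels.

(b) For any $\delta_{\rm GP}\in(0,1)$, it satisfies $R_T\le P\sqrt T$ with probability at least $1-\delta-\delta_{\rm GP}$. Here $P$ may also depend on $\delta_{\rm GP}$.

**Proof sketch.** At this scale, the squared pessimism has a polylogarithmic sum that does not involve $\gamma_T$. The rest of $r_t$ obeys the same kind of inequality as for GP-UCB. No Azuma–Hoeffding term of order $\sqrt T$ arises. See Appendix D.

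## 4 Conclusion and Discussion

We determined the worst-case high-probability regret of variance-inflated GP-TS up to a constant. Inflation removes the polynomial dependence on $1/\delta$, but it cannot match GP-UCB in general. The conjecture of Takeno and Iwazaki (2026) is false under their regularity assumptions, although its rate is attained for SE and Matérn kernels.

The following points remain open.

- **Parameter range.** The bounds match for $K\ge T^4$, $\log T\le\Gamma\le T/\log K$ and $L\le T^{1/3}$. Our optimal scale uses $T$ and $\delta$.
- **Stationary kernels.** The kernel in Theorem 3.3 is nonstationary, and the failure occurs along a subsequence of horizons. We do not know a stationary counterexample in fixed dimension.
- **Other modifications.** Our lower bounds do not cover rules that shift the posterior mean or change the shape of the covariance.

## References

- M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.
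- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. Journal of the ACM, 2017.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.
- X. Cai, S. Gomes and J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. ICML, 2021.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
- L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
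- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.
- H. J. Landau and L. A. Shepp. On the supremum of a Gaussian process. Sankhyā A, 1970.
- M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.
- N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.
- P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
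- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Proofs of Theorem 3.1 and Proposition 3.2

In Appendices A and B, $\sigma=1$ and $T$ is larger than an absolute constant. There is a distinguished arm $\boldsymbol x^\circ$. Its value $\theta=f(\boldsymbol x^\circ)\sim\mathcal N(0,\tau^2)$ is independent of the restriction $h$ of $f$ to the other arms.

Given an integer $n$, call round $t$ *lucky* if $\boldsymbol x^\circ$ has been evaluated at least $n$ times before, $\mu_{t-1}(\boldsymbol x^\circ)\le0$, and $\boldsymbol x_t=\boldsymbol x^\circ$.

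**Lemma A.1.** Let $1\le n\le T/4$ and $\tau^2\ge1/n$. Suppose that, at every history, the next round is lucky with conditional probability at most $n/(8T)$. Then, for $L\ge20$ and $a=\sqrt{L/(20n)}$,
$$\Pr(R_T\ge aT/4)\ge\frac{e^{-L/2}}{24\tau\sqrt n}\Pr(\sup h\le a/2).$$

*Proof.* Condition on $f$. Generate in advance the i.i.d. $\mathcal N(\theta,1)$ responses $Y_1,Y_2,\dots$ to successive evaluations of $\boldsymbol x^\circ$, and let $S_j=Y_1+\dots+Y_j$. After $j$ evaluations, the posterior mean at $\boldsymbol x^\circ$ is $S_j/(j+\tau^{-2})$.

Let $E$ be the event that $S_j\le0$ for at least $n/2$ indices $j\in\{n,\dots,2n-1\}$. Let $P_\theta$ be the law of $(Y_1,\dots,Y_{2n})$. By symmetry, $P_0(E)\ge1/2$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le P_0(E)^2\le P_\theta(E)\,\mathbb E_\theta\bigl[(dP_0/dP_\theta)^2\bigr]=P_\theta(E)\,e^{2n\theta^2}.\tag{3}$$

Given the history, the next query is independent of $f$ and $(Y_j)$. Hence the expected number of lucky rounds given $f$ and $(Y_j)$ is at most $n/8$. By Markov's inequality, there are fewer than $n/2$ lucky rounds with conditional probability at least $3/4$.

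On $E$, making $2n$ evaluations of $\boldsymbol x^\circ$ requires at least $n/2$ lucky rounds. Thus, given $f$, the arm $\boldsymbol x^\circ$ is evaluated fewer than $2n\le T/2$ times with probability at least $\frac18e^{-2n\theta^2}$.

If also $\theta\in[a,2a]$ and $\sup h\le a/2$, then $R_T\ge aT/4$ and $2n\theta^2\le2L/5$. Finally, since $a\ge n^{-1/2}$,
$$\Pr(a\le\theta\le2a)\ge\frac a{3\tau}e^{-2a^2/\tau^2}\ge\frac{e^{-L/10}}{3\tau\sqrt n}.$$
Multiplying these probabilities proves the claim. ∎

Now consider finitely or countably many independent arms. They include $\boldsymbol x^\circ$ and $K\ge2T$ *decoys* of variance $s^2=\Gamma/T$. In this appendix, write $\beta=\log K$, and assume $\log T\le\Gamma\le T/\beta$ and $m\le K$. Gaussian tail bounds give, for large $K$,
$$\Pr\bigl(\text{some decoy has value}>2s\sqrt\beta\bigr)\le1/K,\qquad\Phi(\sqrt\beta)^{K/2}\le e^{-K^{1/3}}.\tag{4}$$

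**Lemma A.2.** Fix a history in which $\boldsymbol x^\circ$ has been evaluated at least $n$ times. With conditional probability at least $1-m(e^{-ns^2\beta/8}+e^{-K^{1/3}})$, each of the $m$ draws $Z$ has an unevaluated decoy $\boldsymbol x$ with $Z(\boldsymbol x)>Z(\boldsymbol x^\circ)+s\sqrt\beta/2$.

*Proof.* At least $K/2$ decoys are unevaluated, and $Z$ is i.i.d. $\mathcal N(0,s^2)$ on them. By (4), one of these values is at least $s\sqrt\beta$, except with probability $e^{-K^{1/3}}$. The variance of $Z(\boldsymbol x^\circ)$ is at most $1/n$, so $\Pr(Z(\boldsymbol x^\circ)\ge s\sqrt\beta/2)\le e^{-ns^2\beta/8}$. Take a union bound over the draws. ∎

**Lemma A.3.** Put $\ell=\log(m\Gamma\beta)$, $n=\lceil16T\ell/(\Gamma\beta)\rceil$ and $\tau^2=1/n$. Let $L\ge5440\ell$ and $a=\sqrt{L/(20n)}$. Then $a/2\ge2s\sqrt\beta$, and every inflation rule with $m$ draws satisfies
$$\Pr\left(R_T\ge\frac14\sqrt{\frac{T\Gamma\beta L}{340\,\ell}}\right)\ge\frac{e^{-L/2}}{24}\Pr(\sup h\le a/2).$$

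*Proof.* Since $\Gamma\beta\le T$, we have $n\le17T\ell/(\Gamma\beta)$. Hence $a^2\ge L\Gamma\beta/(340T\ell)\ge16s^2\beta$. Moreover,
$$\frac{\ell}{\Gamma\beta}\le\frac1\Gamma+\frac{\log(\Gamma\beta)}{\Gamma\beta},$$
which tends to zero with $T$. So $n\le T/4$.

Unevaluated decoys have posterior mean zero. If $\mu_{t-1}(\boldsymbol x^\circ)\le0$, then on the event of Lemma A.2 a decoy beats $\boldsymbol x^\circ$ for every draw and every $v_t>0$. The conditional probability of a lucky round is therefore at most
$$m\bigl(e^{-2\ell}+e^{-K^{1/3}}\bigr)\le\frac1{(\Gamma\beta)^2}+\frac1T\le\frac2{\Gamma\beta}\le\frac n{8T}.$$
Apply Lemma A.1. ∎

**Proof of Theorem 3.1.** Use $\boldsymbol x^\circ$ and the $K$ decoys, with $\tau$ as in Lemma A.3. Suppose that independent arms of variances $\tau_i^2$ are evaluated $n_i$ times. The information gain is then $\frac12\sum_i\log(1+n_i\tau_i^2)$. Thus
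$$\gamma_T\le\tfrac12Ts^2+\tfrac12\log(1+T)\le2\Gamma.\tag{5}$$

*Case $L\ge5440\ell$.* By (4), $\Pr(\sup h\le a/2)\ge1/2$. Lemma A.3 gives the claimed regret with probability at least $e^{-L/2}/48>\delta$.

*Case $L<5440\ell$.* It suffices to show that $R_T\ge\sqrt{T\Gamma\beta}/8$ with probability more than $1/4$. Reveal each decoy's value when it is first evaluated. The revealed values form an initial segment, of length at most $T$, of an i.i.d. $\mathcal N(0,s^2)$ sequence. With probability at least $1-T^{-1/2}$, they are all at most $s\sqrt{3\log T}\le s\sqrt{3\beta/4}$.

By (4), $f^*\ge s\sqrt\beta$ except with probability $e^{-K^{1/3}}$. Also $\theta\le0$ with probability $1/2$. All three events hold with probability at least $1/3$, and then $r_t\ge s\sqrt\beta/8$ for every $t$. ∎

**Proof of Proposition 3.2.** Use the same decoys, and put $\tau=a=vs\sqrt\beta/8\le1$ and $n=\lceil T/4\rceil$. The bound (5) still holds. We have $\Pr(a\le\theta\le2a)>0.135$. We condition on this event.

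Apply the maximal inequality to the martingale $\exp(2a(S_j-j\theta)-2a^2j)$. Except with probability $e^{-2na^2}\le e^{-8\Gamma\beta}$, it gives $S_j/j\le\theta+2a\le4a$ for all $j\ge n$. After $n$ evaluations, we then always have $\mu_{t-1}(\boldsymbol x^\circ)\le4a=vs\sqrt\beta/2$.

By Lemma A.2, $\boldsymbol x^\circ$ is never evaluated again, except with probability $T(e^{-\Gamma\beta/32}+e^{-K^{1/3}})$. This tends to zero because $\Gamma\beta\ge4\log^2T$. By (4), all decoys are at most $2s\sqrt\beta\le a/2$, except with probability $1/K$. Hence $R_T\ge aT/4=v\sqrt{T\Gamma\beta}/32$ with probability at least $1/8$. ∎

## B Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.**

*Construction.* Take $T_1$ large, and define $D_j=\sum_{i\le j}(2T_i+1)$ and $T_{j+1}=\lceil e^{10D_j}\rceil$, with $D_0=0$. Let block $j$ consist of the arms of Lemma A.3 for
$$T=T_j,\qquad K=2T_j,\qquad\Gamma=\log^2T_j,\qquad m=1.$$
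All variances in block $j$ are at most $T_j^{-1}\log^3T_j$.

Fix a smooth function $\psi:\mathbb R^3\to[0,1]$ that is supported in the open unit cube and equals $1$ at exactly one point, its *peak*. Divide the cube $[2^{-j},2^{1-j}]\times[0,2^{-j}]^2$ into $\lceil(2T_j+1)^{1/3}\rceil^3$ equal subcubes. Assign each arm $i$ of block $j$ its own subcube and a rescaled copy $\psi_i$ of $\psi$ supported there. Put $f=\sum_i\theta_i\psi_i$, where the $\theta_i$ are the independent arm values.

*Regularity.* Clearly $k(\boldsymbol x,\boldsymbol x)\le1$. The expected largest $|\theta_i|$ in block $j$ is $O(T_j^{-1/2}\log^2T_j)$. The expected $C^1$ norm of that block is therefore $O(2^jT_j^{-1/6}\log^2T_j)$, which is summable. So $f$ is almost surely $C^1$, and Lemma E.1(b), applied to its rescaled partial derivatives, gives Assumption 2.2.

*Reduction to independent arms.* Every $g_t$ is a combination of the $\psi_i$. Infinitely many bumps are unevaluated, so almost surely one of them has a positive coefficient in $Z_t$. Hence $\max g_t>0$ for every $v_t>0$, and every maximizer is a peak. The algorithm is thus an inflation rule for the countable family of independent arms.

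*Information gain.* Fix $T=T_j$. All variances in later blocks are below $\Gamma/T$, and $D_{j-1}\le\frac1{10}\log T$. An observation away from a peak is less informative than one at the peak. As in (5),
$$\gamma_T\le\tfrac12(D_{j-1}+1)\log(1+T)+\tfrac12\Gamma\le\Gamma.$$

*Regret.* Apply Lemma A.3 with $L=\log T$. This is allowed because $\ell=O(\log\log T)$. We bound $\Pr(\sup h\le a/2)$ using three independent events.

- All arms in earlier blocks are nonpositive with probability $2^{-D_{j-1}}\ge T^{-1/10}$.
- All decoys in block $j$ are at most $a/2$ with probability at least $1-1/K$, by (4).
- The expected supremum of $|\theta_i|$ over later blocks is at most $e^{-T}$, while $a\ge T^{-1/2}$. So these arms are all at most $a/2$ with probability at least $1-2\sqrt Te^{-T}$.

Thus $\Pr(\sup h\le a/2)\ge T^{-1/10}/2$. With probability at least $T^{-3/5}/48>1/T$, we obtain
$$R_T\ge\frac14\sqrt{\frac{T\Gamma\log(2T)\log T}{340\,\ell}}\ge c\sqrt{T\gamma_T}\frac{\log T}{\sqrt{\log\log T}}.\qquad∎$$

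**Proof of Theorem 3.4.** Here $\boldsymbol x^\circ=\boldsymbol e_{d+1}$, $\tau=1$, and $h(\boldsymbol u,0)=\boldsymbol w^\top\boldsymbol u$ with $\boldsymbol w\sim\mathcal N(0,\boldsymbol I_d)$. Put $n=\lceil192\,T\log d/d^2\rceil$. Then $n\le193\,T\log d/d^2\le T/4$.

Fix a history, and let $\mathcal N(\hat{\boldsymbol w},\boldsymbol\Sigma)$ be the posterior of $\boldsymbol w$. Since $\operatorname{tr}\boldsymbol\Sigma^{-1}\le d+T\le2T$, at least $d/2$ eigenvalues of $\boldsymbol\Sigma$ are at least $d/(4T)$. Intersect the span of their eigenvectors with $\hat{\boldsymbol w}^\perp$. This gives a subspace $V$ of dimension $p\ge d/4$ on which the posterior mean vanishes.

The maximum of $Z_t$ over the unit ball of $V$ is stochastically at least $\sqrt{d\chi_p^2/(4T)}$. In a lucky round, $Z_t(\boldsymbol x^\circ)$ is at least this maximum, whatever $v_t$ is. We have $\Pr(\chi_p^2\le p/2)\le e^{-p/16}$, and $Z_t(\boldsymbol x^\circ)$ has variance at most $1/n$ after $n$ evaluations. A round is therefore lucky with conditional probability at most
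$$e^{-d/64}+e^{-nd^2/(64T)}\le e^{-d/64}+d^{-3}\le\frac n{8T}.$$

Apply Lemma A.1. Since $a\ge T^{-1/2}$,
$$\Pr(\|\boldsymbol w\|_2\le a/2)\ge\Pr\Bigl(|w_1|\le\tfrac1{2\sqrt{Td}}\Bigr)^d\ge(3\sqrt{Td})^{-d}\ge T^{-d}.$$
Hence $R_T\ge aT/4\ge c\,d\sqrt{TL/\log d}$ with probability at least $e^{-L/2}T^{-d-1/2}/24$. This exceeds $e^{-L}$ because $L\ge4d\log T$. ∎

## C Proof of Theorem 3.5

Let $\mathcal F_t$ be generated by the draws and observations of the first $t$ rounds. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $f$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$. Given $\mathcal F_{t-1}$, the paths $Z_t$ and $f-\mu_{t-1}$ are independent, each with law $\mathcal{GP}(0,k_{t-1})$.

Put $M_t=\max g_t$, and let $\mathrm{med}_t$ be the smallest median of $M_t$ given $\mathcal F_{t-1}$. Define
$$\iota_t=\frac{k_{t-1}(\boldsymbol x_t,\boldsymbol x^*)^2}{\sigma_{t-1}^2(\boldsymbol x^*)},\qquad p_t(u)=\Pr\bigl(g_t(\boldsymbol x^*)\ge u\mid\mathcal G_{t-1}\bigr),$$
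with $0/0=0$.

**Lemma C.1.** Let $u$ be $\mathcal G_{t-1}$-measurable.

(a) If $u\le\mathrm{med}_t$, then $\mathbb E_t(u-M_t)_+\le4v\,\mathbb E_t\sigma_{t-1}(\boldsymbol x_t)$.

(b) For $q\in\{1,2\}$, we have $p_t(u)\,\mathbb E_t(u-M_t)_+^q\le2v^q\,\mathbb E_t\iota_t^{q/2}$.

*Proof.* Condition on $\mathcal G_{t-1}$. Write $Z_t=U+W$, where $U$ and $W$ are independent centered continuous GPs. Let $s_W$ be the standard deviation function of $W$, and let $W'$ be an independent copy of $W$. For $\varphi\in[0,\pi/2]$, put
$$W_\varphi=W\cos\varphi+W'\sin\varphi,\qquad M(\varphi)=\max(\mu_{t-1}+vU+vW_\varphi).$$
Let $X_\varphi$ be the selected maximizer.

The function $M$ is Lipschitz. Wherever it is differentiable, $M'(\varphi)=v\dot W_\varphi(X_\varphi)$. Indeed,
$$\varphi'\mapsto M(\varphi')-(\mu_{t-1}+vU+vW_{\varphi'})(X_\varphi)$$
is nonnegative and vanishes at $\varphi'=\varphi$.

The triple $(U,W_\varphi,\dot W_\varphi)$ has the law of $(U,W,W')$, and $W'$ is independent of $\boldsymbol x_t$. Integrating over $\varphi$ and using Jensen's inequality,
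$$\mathbb E_t|M(\pi/2)-M(0)|^q\le(\pi v/2)^q\,\mathbb E_t|W'(\boldsymbol x_t)|^q\le(\pi v/2)^q\,\mathbb E_ts_W(\boldsymbol x_t)^q.$$

Suppose that an event of probability $p$ depends only on $W'$ and implies $M(\pi/2)\ge u$. This event is independent of $M(0)=M_t$. Since $M(\pi/2)-M(0)$ has a symmetric law,
$$p\,\mathbb E_t(u-M_t)_+^q\le\mathbb E_t\bigl(M(\pi/2)-M(0)\bigr)_+^q\le2v^q\,\mathbb E_ts_W(\boldsymbol x_t)^q.$$

For (a), take $U=0$ and the event $\{M(\pi/2)\ge u\}$, which has $p\ge1/2$.

For (b), take $W=Z_t(\boldsymbol x^*)\,k_{t-1}(\cdot,\boldsymbol x^*)/\sigma_{t-1}^2(\boldsymbol x^*)$ and $U=Z_t-W$. Then $U$ is independent of $W$, $U(\boldsymbol x^*)=0$ and $s_W(\boldsymbol x_t)^2=\iota_t$. Use the event $\{\mu_{t-1}(\boldsymbol x^*)+vW'(\boldsymbol x^*)\ge u\}$, which has probability $p_t(u)$. ∎

Define the $\mathcal G_{t-1}$-measurable variable
$$H_t=\begin{cases}1&\text{if }f^*\le\mathrm{med}_t,\\ \max\{1,\,1/(4p_t(f^*))\}&\text{otherwise.}\end{cases}$$

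**Lemma C.2.** If $v>1$, then $\Pr(H_t>y)\le y^{-(v-1)^2/2}$ for all $y\ge1$.

*Proof.* Condition on $\mathcal F_{t-1}$, and let $z\ge0$. The closed set of continuous paths
$$A=\{w:\mu_{t-1}+vw\le\mathrm{med}_t\text{ on }\mathcal X\}$$
has probability at least $1/2$ under $\mathcal{GP}(0,k_{t-1})$. By Lemma E.1(a), with probability at least $\Phi(z)$ we can write $f-\mu_{t-1}=w+w'$, where $w\in A$ and $|w'|\le z\sigma_{t-1}$ everywhere.

On this event, put $D=f^*-\mu_{t-1}(\boldsymbol x^*)$. If $f^*>\mathrm{med}_t$, then
$$D\le\frac{\mathrm{med}_t-\mu_{t-1}(\boldsymbol x^*)}v+z\sigma_{t-1}(\boldsymbol x^*)\le\frac Dv+z\sigma_{t-1}(\boldsymbol x^*).$$
Thus $D/v\le z\sigma_{t-1}(\boldsymbol x^*)/(v-1)$, and so $p_t(f^*)\ge\bar\Phi(z/(v-1))$.

We have $\bar\Phi(u)\ge e^{-u^2}/4$ for $u\ge0$, by the argument of (3) with a single observation. Take $z=(v-1)\sqrt{\log y}$. Then $H_t\le y$ on the event above, whose complement has probability at most $e^{-z^2/2}$. ∎

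**Proof of Theorem 3.5.** Put $e_t=(f^*-M_t)_+$. Then
$$R_T\le\sum_te_t+v\sum_tZ_t(\boldsymbol x_t)+\sum_t\bigl(\mu_{t-1}(\boldsymbol x_t)-f(\boldsymbol x_t)\bigr).\tag{6}$$
We use six events, each of which fails with probability at most $\delta/6$.

*Confidence event.* Let $\zeta_t=\sup_{\boldsymbol x}|Z_t(\boldsymbol x)|/(\sigma_{t-1}(\boldsymbol x)+1/T)$. Lemma E.1(b) gives
$$\Pr(\zeta_t>\sqrt\beta+y\mid\mathcal F_{t-1})\le e^{-y^2/2},\tag{7}$$
and the same bound holds with $f-\mu_{t-1}$ in place of $Z_t$. With $B$ as in Section 3.4, the first event is
$$|Z_t|\le B(\sigma_{t-1}+1/T)\ \text{ and }\ |f-\mu_{t-1}|\le B(\sigma_{t-1}+1/T)\quad\text{on }\mathcal X,\text{ for all }t\le T.\tag{8}$$
On this event, $e_t\le|f^*-g_t(\boldsymbol x^*)|\le b:=4vB$.

*Second sum in (6).* By (7), $\mathbb E[\exp((\zeta_t-\sqrt\beta)_+^2/4)\mid\mathcal F_{t-1}]\le2$. Chernoff's bound gives the second event, $\sum_t\zeta_t^2\le C(T\beta+L)\le CT\beta$. By the Cauchy–Schwarz inequality and (1),
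$$\sum_tZ_t(\boldsymbol x_t)\le\Bigl(\sum_t\zeta_t^2\Bigr)^{1/2}\Bigl(\sum_t(\sigma_{t-1}(\boldsymbol x_t)+1/T)^2\Bigr)^{1/2}\le C\sqrt{T\Gamma\beta}.$$

*Third sum in (6).* This sum equals $\sum_t(\mu_{t-1}(\boldsymbol x_t)-y_t)+\sum_t\epsilon_t$. Each part is a martingale in its own filtration, with conditionally Gaussian increments of variance at most $1+\sigma^2$. The third event is that the total is at most $C\sqrt{TL}$. The condition on $v$ gives $\sqrt L\le v\sqrt{\log\lambda}\le v\lambda$.

*First sum in (6), rounds with $H_t\le\lambda$.* Put
$$\xi_t=\min\{e_t,b\}\mathbf 1\{H_t\le\lambda\},\qquad\xi_t'=\sigma_{t-1}(\boldsymbol x_t)+\lambda\sqrt{\iota_t}\in[0,2\lambda].$$
Use Lemma C.1(a) if $f^*\le\mathrm{med}_t$, and Lemma C.1(b) otherwise. In both cases, $\mathbb E_t\xi_t\le8v\,\mathbb E_t\xi_t'$.

The fourth and fifth events come from applying Lemma E.2 to $\xi_t$ and to $\xi_t'$. Together with (1) and Lemma E.4, they give
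$$\sum_t\xi_t\le Cv\Bigl(\sum_t\xi_t'+\lambda L+BL\Bigr)\le Cv\bigl(\sqrt{T\Gamma}+\lambda\sqrt{T\Lambda}+\lambda L+BL\bigr).$$
Since $L\le T^{1/3}$, we have $\lambda L\le\lambda\sqrt T$ and $BL\le C\sqrt{T\beta}$.

*First sum in (6), rounds with $H_t>\lambda$.* Let $\alpha=(v-1)^2/2$. The condition on $v$ gives $\alpha\ge4$ and $\lambda^{-\alpha}\le\delta^2$. By Lemma C.2,
$$\mathbb E\bigl[H_t^2\mathbf 1\{H_t>\lambda\}\bigr]\le\frac\alpha{\alpha-2}\lambda^{2-\alpha}\le2\lambda^2\delta^2.$$
Lemma C.1(b), the Cauchy–Schwarz inequality and Lemma E.4 now give
$$\mathbb E\sum_te_t\mathbf 1\{H_t>\lambda\}\le8v\,\mathbb E\sum_tH_t\mathbf 1\{H_t>\lambda\}\sqrt{\iota_t}\le Cv\lambda\delta\sqrt{T\Lambda}.$$
Markov's inequality gives the sixth event, on which this sum is at most $Cv\lambda\sqrt{T\Lambda}$.

Substituting these bounds into (6) completes the proof. ∎

## D Proofs of Theorem 3.7 and Corollary 3.8

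**Proof of Theorem 3.7.** Here $v=B$. Put $u=f^*-B/T$ and $e_t'=(u-M_t)_+$. Let $I_t$ be the indicator of the $\mathcal G_{t-1}$-measurable event $u-\mu_{t-1}(\boldsymbol x^*)\le B\sigma_{t-1}(\boldsymbol x^*)$.

If $I_t=1$, then $p_t(u)\ge\bar\Phi(1)\ge1/7$. By Lemma C.1(b), the variable $\xi_t=I_t\min\{e_t',4B^2\}^2$ satisfies $\mathbb E_t\xi_t\le14B^2\,\mathbb E_t\iota_t$. Apply Lemma E.2 to $\xi_t$ and to $\iota_t$, and then use Lemma E.4. With probability at least $1-\delta/2$,
$$\sum_t\xi_t\le CB^2(\log T+L)+CB^4L\le CB^4L.$$

On the event (8), we have $I_t=1$ and $\xi_t=(e_t')^2$ for all $t$. On that event we also have
$$r_t\le\frac BT+e_t'+\bigl(M_t-f(\boldsymbol x_t)\bigr)\le e_t'+3B^2\bigl(\sigma_{t-1}(\boldsymbol x_t)+1/T\bigr).$$
Square this inequality, sum over $t\in S$, and use (1). ∎

**Proof of Corollary 3.8.** The polynomial $P$ may change between lines.

(a) Theorem 3.7 with $S=\mathcal T$ gives
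$$\Delta^2|\mathcal T|\le\Delta\,LR_T\le P(1+\gamma_{|\mathcal T|}).$$
For SE kernels, the right side is at most $P$. For Matérn kernels, it is at most $P(1+|\mathcal T|^{d/(2\nu+d)})$. Solving for $|\mathcal T|$ and substituting back gives the claims.

(b) For SE kernels, take $S=[T]$ and use the Cauchy–Schwarz inequality. For Matérn kernels, we use two known facts.

- There is $c_0>0$, depending on $\delta_{\rm GP}$, such that with probability at least $1-\delta_{\rm GP}$,
$$c_0\|\boldsymbol x-\boldsymbol x^*\|_2^2\le f^*-f(\boldsymbol x)\le1/c_0\quad\text{for all }\boldsymbol x\in\mathcal X.$$
This follows from Lemmas 2.4 and E.2 of Takeno and Iwazaki (2026).
- For $n\ge2$, a ball $A$ of radius $\rho$ has $\gamma_n(A)=O\bigl((1+(n\rho^{2\nu})^{d/(2\nu+d)})\log^2n\bigr)$ (Iwazaki, 2025, Corollary 8).

For each dyadic $\Delta\in[T^{-1/2}/2,\,1/c_0]$, let $S=\{t:\Delta<r_t\le2\Delta\}$ and $n=|S|$. These queries lie in a ball of radius $\sqrt{2\Delta/c_0}$. Theorem 3.7 gives
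$$n\Delta^2\le P\bigl(1+(n\Delta^\nu)^{d/(2\nu+d)}\bigr).$$
Since $\nu>2$ and $\Delta\le1/c_0$, we have $\Delta^\nu=O(\Delta^2)$. Hence $n\Delta^2\le P$.

There are $O(\log T)$ values of $\Delta$, and all remaining rounds have $r_t^2\le1/T$. Thus $\sum_tr_t^2\le P$, and the Cauchy–Schwarz inequality concludes the proof. ∎

## E Supporting Lemmas

**Lemma E.1** (Borell, 1975; see Ledoux, 2001). Let $Z$ be a centered continuous GP on a compact set, with standard deviation function $s$ and reproducing kernel Hilbert space $\mathcal H$.

(a) If a closed set $A$ of continuous paths has $\Pr(Z\in A)\ge1/2$, then $\Pr(Z\in A+\{w:\|w\|_{\mathcal H}\le z\})\ge\Phi(z)$ for all $z\ge0$. Every $w\in\mathcal H$ satisfies $|w|\le\|w\|_{\mathcal H}\,s$.

(b) If $s\le1$, then $\Pr(\sup|Z|>\mathbb E\sup|Z|+y)\le e^{-y^2/2}$ for all $y\ge0$.

**Lemma E.2** (standard). Let $\xi_t\in[0,b]$ be adapted to a filtration, with one-step conditional means $\bar\xi_t$. Each of the following holds with probability at least $1-\eta$:
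$$\sum_t\xi_t\le2\sum_t\bar\xi_t+b\log\frac1\eta,\qquad\sum_t\bar\xi_t\le2\sum_t\xi_t+2b\log\frac1\eta.$$

*Proof.* On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum_t(\xi_t-2\bar\xi_t)/b)$ and $\exp(\sum_t(\bar\xi_t/2-\xi_t)/b)$ have expectation at most $1$. Apply Markov's inequality. ∎

**Lemma E.3.** The following are width bounds:

- $2\log(2|\mathcal X|)$ for finite $\mathcal X$;
- $d$ for the linear kernel on a subset of $\mathbb R^d$;
- $O(\log T)$ under Assumption 2.2;
- $O(\log\log T)$ for the SE kernel on $[0,1]^d$.

*Proof.* The first is the usual bound on a Gaussian maximum. For the second, $|Z|/\sigma_n$ is at most the norm of a standard Gaussian vector in $\mathbb R^d$.

For the third, Assumption 2.2 gives a grid of $N=O(T^d)$ points with $\mathbb E\sup_{\boldsymbol x}|f(\boldsymbol x)-f([\boldsymbol x])|\le1/T$, where $[\boldsymbol x]$ is a nearest grid point. For a fixed design, $f$ has the law of $Z$ plus an independent centered GP. By Jensen's inequality, $\omega=\sup_{\boldsymbol x}|Z(\boldsymbol x)-Z([\boldsymbol x])|$ has mean at most $1/T$.

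The standard deviation of $Z(\boldsymbol x)-Z([\boldsymbol x])$ is therefore at most $2/T$. Hence $\sigma_n([\boldsymbol x])\le2(\sigma_n(\boldsymbol x)+1/T)$, and
$$\frac{|Z(\boldsymbol x)|}{\sigma_n(\boldsymbol x)+1/T}\le\frac{2|Z([\boldsymbol x])|}{\sigma_n([\boldsymbol x])}+T\omega.$$
The expected supremum is at most $2\sqrt{2\log(2N)}+1$.

For the fourth, Theorem 3.2 of Zheng (2026) states that the largest value of $\mathbb E(\sup Z/\sigma_n)_+$ over $n$-point designs is of order $\sqrt{\log\log n}$. By symmetry, the two-sided supremum has at most twice this expectation. ∎

**Lemma E.4.** For every sequence of queries, $\iota_t\le\sigma_{t-1}^2(\boldsymbol x_t)\le1$ and $\sum_{t\le T}\iota_t\le C\min\{\gamma_T,\log T\}$.

*Proof.* The first claim is the Cauchy–Schwarz inequality for $k_{t-1}$. With (1), it gives the bound $C\gamma_T$.

For the other bound, we may assume $\sigma_0(\boldsymbol x^*)>0$. The posterior update gives
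$$\sigma_t^2(\boldsymbol x^*)=\sigma_{t-1}^2(\boldsymbol x^*)\left(1-\frac{\iota_t}{\sigma^2+\sigma_{t-1}^2(\boldsymbol x_t)}\right)\le\sigma_{t-1}^2(\boldsymbol x^*)\,e^{-\iota_t/(1+\sigma^2)}.$$
Let $\phi$ be a feature map of $k$, so that $\|\phi\|\le1$. Then
$$\sigma_T^2(\boldsymbol x^*)=\Bigl\langle\phi(\boldsymbol x^*),\Bigl(I+\sigma^{-2}\sum_t\phi(\boldsymbol x_t)\otimes\phi(\boldsymbol x_t)\Bigr)^{-1}\phi(\boldsymbol x^*)\Bigr\rangle\ge\frac{\sigma_0^2(\boldsymbol x^*)}{1+T/\sigma^2}.$$
Hence $\sum_t\iota_t\le(1+\sigma^2)\log(1+T/\sigma^2)$. ∎
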